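# Near-Optimal Sparse Decision Trees in Polynomial Time via Reference Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for optimal sparse decision trees search a space whose branching factor is the number of candidate splits. McTavish et al. (2022) found that a boosted ensemble can be used to guess which splits matter. Their method is fast in practice, but it has no running time bound, and the guessed splits are guaranteed to compete only with trees that reproduce the ensemble. Can a reference ensemble make the problem provably easy? We show that it can. Take any ensemble of bounded-depth trees, with any number of trees and any weights. Let the features have boundedly many bins and follow a mixture of boundedly many product distributions. For every fixed $\varepsilon$, we find a tree whose regularized loss against the ensemble is within $\varepsilon$ of the best tree of depth $d$, in time $2^{O(d)}$ times a fixed polynomial. When no bin is rare, the depth limit can be dropped, and the time is polynomial in the number of leaves. The best previous bound for $s$ leaves was $s^{O(\log\log s)}$, for uniform binary features. Under standard hypotheses, our dependence on $\varepsilon$ for Lipschitz links is optimal up to a polynomial, and the result cannot extend to arbitrary distributions. In short: *with a boosted reference, the effective branching factor is a constant.*

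## 1 Introduction

A decision tree is interpretable only when it is small, and finding the most accurate small tree is NP-hard (Hyafil and Rivest 1976). Leading exact solvers use dynamic programming with bounds (Aglin, Nijssen, and Schaus 2020; Lin et al. 2020). With $M$ features and depth limit $d$, they may face $M^{\Omega(d)}$ subproblems, although the tree they return has at most $2^d$ leaves.

McTavish et al. (2022) proposed to train a boosted ensemble first and let it guide the search. Their most effective guess, column elimination, discards splits that the ensemble finds unimportant, and it often saves orders of magnitude in time. Two questions remain. Is there a way of guessing that keeps a nearly optimal tree, even when no small tree reproduces the ensemble? Can the remaining search be finished in polynomial time?

We answer both questions positively for latent class models, in which the features are independent given a hidden class. These models allow strong correlations and arbitrarily rare feature values. Fix the depth of the weak learners, the number of bins per feature, the number of classes, and a tolerance $\varepsilon$. Our guesses leave $O(d)$ columns at each node and **$2^{O(d)}$ subproblems in total**, however many features and weak learners there are. Every tree of depth $d$ has a counterpart in this space that is no deeper, has no more leaves, and has loss at most $\varepsilon$ larger.

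The proof has three ingredients. The first is an importance score for which columns scoring below $\Theta(1/d)$ can be ignored. The score can only grow along a branch, so we can count subproblems without regard to the order of their splits. This is the second ingredient, and it turns $d^{O(d)}$ into $2^{O(d)}$. The third deals with columns that the ensemble ignores but that are useful because they reveal the hidden class. We show that a few canonical stand-ins can replace them.

## 2 Related Work

**Decision tree optimization with guarantees.** For uniform binary features, Mehta and Raghavan (2002) find a nearly optimal $s$-leaf tree in time $M^{O(\log(s/\varepsilon))}$. The closest result to ours is by Blanc et al. (2021). Given queries to any target, they split only on influential features and take time $\tilde O(M^2)(s/\varepsilon)^{O(\log((\log s)/\varepsilon))}$, again under the uniform distribution. We follow their plan of pruning a tree and then running a dynamic program. They later noted that $2^{O(r)}$ choices per $r$ levels would give polynomial time (Blanc et al. 2022). We achieve that count for ensembles, and we do not settle their question for arbitrary targets. To our knowledge, no polynomial bound was known even for ensembles of depth-two trees on uniform features. For general product distributions, Soltani Moakhar et al. (2026) show that greedy induction approximates a balanced target tree with quasi-polynomially many leaves.

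**Trees from black boxes.** Born-again trees (Breiman and Shang 1996; Vidal and Schiffer 2020) imitate an ensemble heuristically or by exponential-time search. Extraction methods commonly model the features as independent (Craven and Shavlik 1995) or as a mixture of product distributions (Bastani, Kim, and Bastani 2017), which is our setting. Boix-Adserà (2024) efficiently distills a network that computes a tree, assuming that the network linearly represents the tree's paths. We do not assume that the reference is close to any tree.

**Tools.** Our hybrid argument draws on O'Donnell et al. (2005) and on the covariance identity of Chatterjee (2008). Using hypercontractivity to discard weak features goes back to Friedgut (1998), and letting the relevant features depend on the input is in the spirit of Hatami (2012). We also use the symmetrization method (O'Donnell 2014, Chapter 10). Grouping items by rounded signatures is standard in approximation schemes (e.g., Fu, Li, and Xu 2018).

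## 3 Notation and Objectives

Feature $j\in[M]$ takes values in ordered bins $[m_j]$, where $2\le m_j\le m$. A *box* $B=\prod_j B_j$ is a product of nonempty intervals, and $\operatorname{supp}(B)=\{j:B_j\ne[m_j]\}$. A *split* on $j$ cuts $B_j$ into two nonempty intervals. A tree $t$ is built from splits and has $H_t$ leaves, each labeled $\pm1$.

The feature distribution is $\mu=\sum_{c=1}^k\alpha_c\mu^c$, where each $\alpha_c>0$ and each *class* $\mu^c$ is a product distribution. The case $k=1$ is that of independent features.

The reference ensemble $T$ is a sum of trees of depth at most $D$ with real leaf values and $|T|$ nodes in total. Its prediction is $f(x)=\phi(T(x))$ for a nondecreasing *link* $\phi:\mathbb R\to[-1,1]$. Define

$$\mathcal L(t)=\tfrac12\big(1-\mathbb E_\mu[f\,t]\big),\qquad R(t)=\mathcal L(t)+\lambda H_t,\qquad \lambda\ge0.$$

For $\phi=\operatorname{sign}$, the loss is the probability of disagreeing with the ensemble. For the logistic link $\phi(u)=\tanh(u/2)$, it is the error rate when labels follow the ensemble's predicted probabilities. We consider two objectives:

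$$\min_t R(t)\quad\text{s.t. }\operatorname{depth}(t)\le d, \tag{1}$$

$$\min_t R(t). \tag{2}$$

The algorithm receives $T$, $\phi$, and the parameters of $\mu$. Real arithmetic, logarithms, and evaluations of $\phi$ have unit cost. Throughout, $d\ge1$ and $0<\varepsilon<1$.

## 4 Methodology

We make two guesses about columns and then one about depth. The first two use parameters $\tau=\Theta(1/d)$, $K=O(d)$, and $\gamma=\Theta(1)$, where the constants depend on $D,m,k,\varepsilon$. Appendix A gives their values and all proofs.

### 4.1 Guessing Columns via Importance

We measure importance using a *guide* $h$. By default, $h=f$. In the *Lipschitz case*, where $\phi$ is 1-Lipschitz and $T$ has variance at most $V\ge1$ in every class, we may instead use $h=T/\sqrt V$. Either guide has variance at most 1 in every class.

Fix a class $c$, and let $E_i$ average over feature $i$ under $\mu^c$. The functional ANOVA decomposition is $h=\sum_{S\subseteq[M]}h_S$, where $h_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,h$. The components are orthogonal. Each $h_S$ depends only on the features in $S$ and has mean zero in each of them. With $\rho=1/(2m^2)$, define for boxes $C$ and $B$

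$$v^c_j(C)=\sum_{S\supseteq\operatorname{supp}(C)\cup\{j\}}\rho^{|S|}\,\mathbb E_{\mu^c}[h_S^2\mid C],\qquad w^c_j(B)=\sum_{C\supseteq B}v^c_j(C).$$

Conditioning on a null box gives 0 by convention. The *importance* $w_j^c(B)$ adds up the interactions between feature $j$ and every part of what is known at $B$.

The algorithm stores one nonnegative estimate of each $v_j^c(C)$ that it needs, and it sums the stored values to obtain $\hat w_j^c(B)$. Thus both $w$ and $\hat w$ can only increase as $B$ shrinks.

Let $J^c(B)=\{j:\hat w^c_j(B)\ge\tau\}$. Class $c$ is *active* at $B$ if $|J^c(B)|\le K$. The *important* columns $J(B)$ are the union of $J^c(B)$ over the active classes.

### 4.2 Guessing Stand-ins for Correlated Columns

An unimportant column may still help by revealing the class. We therefore group columns that carry similar evidence about the class.

Let $\tilde\mu_j^c=(1-\gamma/d)\mu_j^c+(\gamma/d)\operatorname{Unif}[m_j]$. Cut the real line into cells at the integer multiples of $\gamma$ and at the points $\pm(\gamma/\sqrt d)(1+\gamma)^i$ for $i\ge0$. Consider an interval $I$ of feature $j$, a split of $I$, and a side $b$ of that split, and put $p_c=\tilde\mu_j^c(b\mid I)$. The *type* of $j$ records $m_j$ and, for every such triple, the cells containing $\ln p_c$ and $\ln(p_c/p_{c'})$ for all classes $c,c'$.

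### 4.3 Searching the Guessed Space

**Dynamic Program with Guessed Columns.**

1. *(Restrict the splits.)* The set $\operatorname{Allow}(B)$ consists of $\operatorname{supp}(B)\cup J(B)$ together with the first column of each type outside that set, if there is one. A split of $B$ is *allowed* if its column is in $\operatorname{Allow}(B)$.
2. *(Evaluate the leaves.)* A box is *reachable* if at most $d$ allowed splits lead to it from the full box. For each reachable $B$, compute an estimate $\hat e(B)$ of $\mathbb E_\mu[f\mathbf 1_B]$.
3. *(Optimize.)* Among trees of depth at most $d$ that use only allowed splits, minimize $\sum_{\text{leaves }B}(\lambda-|\hat e(B)|/2)$ by dynamic programming over boxes and remaining depths. Label each leaf with the sign of $\hat e(B)$.

**Theorem 4.1** (Guarantee for the guessed columns). *Suppose that every $\hat w_j^c$ is within $\tau/2$ of $w_j^c$ at every reachable box. For every tree $t$ of depth at most $d$, there is a tree $t'$ using only allowed splits such that*

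$$\operatorname{depth}(t')\le\operatorname{depth}(t),\qquad H_{t'}\le H_t,\qquad \mathcal L(t')\le\mathcal L(t)+\varepsilon/2.$$

That is, the guesses preserve the whole tradeoff between sparsity and accuracy. The tree $t$ may use any columns, including those that the ensemble never uses.

**Theorem 4.2** (Size of the guessed space). *At most $O(d)$ columns are allowed at any box, and at most $2^{O(d)}$ boxes are reachable. The implied constants depend only on $D,m,k,\varepsilon$.*

Together these give our main result.

**Theorem 4.3** (Near-optimal trees with a constant branching factor). *There is a constant $\Gamma=\Gamma(D,m,k,\varepsilon)$ such that the algorithm runs in time $\Gamma^d\operatorname{poly}(M,|T|)$ and, with probability at least $0.99$, returns a tree $\hat t$ of depth at most $d$ with*

$$R(\hat t)\le\min_{\operatorname{depth}(t)\le d}R(t)+\varepsilon.$$

*The degree of the polynomial is an absolute constant. In the Lipschitz case, $\Gamma\le(2V/\varepsilon)^{O(1)}$, where the exponent depends only on $D,m,k$. The same holds if a bound on the number of leaves is imposed on both $\hat t$ and $t$.*

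The running time is thus polynomial in the size of a complete tree of depth $d$. The general statement needs no margin condition and no bound on the weights.

With the default guide, the algorithm only evaluates $f$. The proof then applies to any black box $f$ with values in $[-1,1]$ that satisfies $\sum_{|S|>\ell}\|f_S\|^2\le(\varepsilon/30)^2$ in every class, with $\Gamma$ depending on $\ell$ in place of $D$.

### 4.4 Guessing Depth

Objective (2) is preferable when a good depth is not known in advance. A logarithmic guess is safe when no bin is rare.

**Corollary 4.3.1** (Polynomial time without a depth limit). *Fix $D,m,k,\varepsilon$ and $\beta>0$, and suppose that every bin has probability at least $\beta$ in every class. For $0<\lambda\le1$, objective (2) can be solved to within $\varepsilon$ in time $\operatorname{poly}(M,|T|,1/\lambda)$. Likewise, in time $\operatorname{poly}(M,|T|,s)$ one can find a tree with at most $s$ leaves whose loss is within $\varepsilon$ of the best such tree.*

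### 4.5 True Labels and Continuous Features

Let $Y\in\{\pm1\}$ be a label with any joint distribution with $X\sim\mu$, and let $\operatorname{err}(t)=\Pr[t(X)\ne Y]$.

**Corollary 4.3.2** (Guarantee on true labels). *With minima taken over trees of depth at most $d$, the tree $\hat t$ of Theorem 4.3 satisfies*

$$\operatorname{err}(\hat t)+\lambda H_{\hat t}\le\min_t\big(\operatorname{err}(t)+\lambda H_t\big)+\mathbb E\big|f(X)-\mathbb E[Y\mid X]\big|+\varepsilon.$$

*If $\phi=\operatorname{sign}$, it also satisfies*

$$\operatorname{err}(\hat t)+\lambda H_{\hat t}\le\operatorname{err}(f)+\min_t\big(\Pr[t\ne f]+\lambda H_t\big)+\varepsilon.$$

The second bound is the analogue of Theorem 4.1 of McTavish et al. (2022), but the competing tree may now disagree with the ensemble.

**Corollary 4.3.3** (All real thresholds). *Suppose that the features are real-valued and independent, and that $T$ uses fewer than $m$ thresholds on each. If we bin the features at these thresholds, Theorem 4.3 holds with the minimum taken over trees with arbitrary real thresholds.*

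Samples can also replace knowledge of $\mu$. For fixed $k$ and $m$, Feldman, O'Donnell, and Servedio (2008) find, in time $\operatorname{poly}(M/\varepsilon)$, a mixture of $k$ product distributions within total variation distance $\varepsilon$ of $\mu$. Using it changes every loss by at most $\varepsilon$.

## 5 When Guessing Cannot Help

We ask whether the dependence on $\varepsilon$ can be improved, and whether the assumption on $\mu$ can be removed. We use the randomized versions of the Exponential Time Hypothesis (ETH) and of Gap-ETH. Below, $\psi$ is any computable function.

**Theorem 5.1** (Dependence on the tolerance). *Under ETH, objective (1) cannot be solved to within $\varepsilon$ in time $\psi(d)(M/\varepsilon)^{o(d)}$. This holds even in the Lipschitz case with $D=2$, $V=1$, and uniform binary features.*

So the factor $(1/\varepsilon)^{O(d)}$ in Theorem 4.3 is optimal up to the constant in the exponent.

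**Theorem 5.2** (Arbitrary distributions). *Under Gap-ETH, if $\mu$ is the empirical distribution of an arbitrary dataset of total size $N$, objective (1) cannot be solved to within $1/10$ in time $\psi(d)N^{o(d)}$. This holds even if $T$ is a sum of stumps and some tree of depth $d$ has loss zero.*

A dataset is a mixture of point masses, so some bound on $k$ is necessary.

## 6 Conclusion

For latent class models, a boosted reference reduces sparse tree optimization to a search with a constant effective branching factor, at an arbitrarily small cost in accuracy and no cost in sparsity. The result is asymptotic. Our constants are large, our importance score differs from the Gini score used in practice, and we report no experiments. We leave open whether the dependence on the number of bins can be removed, and whether Corollary 4.3.1 holds with rare bins.

## References

Aglin, G.; Nijssen, S.; and Schaus, P. 2020. Learning optimal decision trees using caching branch-and-bound search. *AAAI*.

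Bastani, O.; Kim, C.; and Bastani, H. 2017. Interpreting blackbox models via model extraction. arXiv:1705.08504.

Blais, E.; O'Donnell, R.; and Wimmer, K. 2010. Polynomial regression under arbitrary product distributions. *Machine Learning* 80.

Blanc, G.; Lange, J.; Qiao, M.; and Tan, L.-Y. 2021. Properly learning decision trees in almost polynomial time. *FOCS*.

Blanc, G.; Lange, J.; Qiao, M.; and Tan, L.-Y. 2022. Open problem: Properly learning decision trees in polynomial time? *COLT*.

Boix-Adserà, E. 2024. Towards a theory of model distillation. arXiv:2403.09053.

Breiman, L.; and Shang, N. 1996. Born again trees. Technical report, UC Berkeley.

Chatterjee, S. 2008. A new method of normal approximation. *Annals of Probability* 36.

Chen, J.; Huang, X.; Kanj, I.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *JCSS* 72.

Craven, M.; and Shavlik, J. 1995. Extracting tree-structured representations of trained networks. *NeurIPS*.

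Feldman, J.; O'Donnell, R.; and Servedio, R. 2008. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing* 37.

Friedgut, E. 1998. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.

Fu, H.; Li, J.; and Xu, P. 2018. A PTAS for a class of stochastic dynamic programs. *ICALP*.

Hancock, T.; Jiang, T.; Li, M.; and Tromp, J. 1996. Lower bounds on learning decision lists and trees. *Information and Computation* 126.

Hatami, H. 2012. A structure theorem for Boolean functions with small total influences. *Annals of Mathematics* 176.

Hyafil, L.; and Rivest, R. 1976. Constructing optimal binary decision trees is NP-complete. *Information Processing Letters* 5.

Kane, D. 2014. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity* 23. arXiv:1210.1283.

Lin, J.; Zhong, C.; Hu, D.; Rudin, C.; and Seltzer, M. 2020. Generalized and scalable optimal sparse decision trees. *ICML*.

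Manurangsi, P. 2020. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems. *SODA*. arXiv:1910.11850.

McTavish, H.; Zhong, C.; Achermann, R.; Karimalis, I.; Chen, J.; Rudin, C.; and Seltzer, M. 2022. Fast sparse decision tree optimization via reference ensembles. *AAAI*.

Mehta, D.; and Raghavan, V. 2002. Decision tree approximations of Boolean functions. *Theoretical Computer Science* 270.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell, R.; Saks, M.; Schramm, O.; and Servedio, R. 2005. Every decision tree has an influential variable. *FOCS*.

Soltani Moakhar, A.; Ghahremani, F.; Banihashem, K.; and Hajiaghayi, M. 2026. Decision tree learning on product spaces. *ICML*. arXiv:2605.12983.

Vidal, T.; and Schiffer, M. 2020. Born-again tree ensembles. *ICML*.

## A Theorems and Proofs

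### A.1 Parameters and Preliminary Lemmas

In this subsection, $\nu$ is a single class. Expectations, $L^2$ norms, ANOVA components, and importances are taken under $\nu$.

**Lemma A.1** (Ensembles have low order). *For $\ell\ge3$, $\sum_{|S|>\ell}\|f_S\|^2=O_D(\ell^{-1/3})$.*

*Proof.* Kane (2014, Corollary 3) proved the following. For $0<\eta<1/2$, flipping each bit of a uniform input with probability $\eta$ changes the sign of a degree-$D$ polynomial with probability at most $\sqrt\eta\,(\log\eta^{-1})^{O(D\log D)}2^{O(D^2\log D)}$. This is $O_D(\eta^{1/3})$.

We transfer the bound to $\nu$ in the manner of Blais, O'Donnell, and Wimmer (2010). First let $f=\operatorname{sign}(T-\theta)$, where $\theta$ is not a value of $T$. Draw two independent values for each feature, and let a uniform bit select one of them. Given the values, $T$ has degree at most $D$ in the bits. Flipping a bit resamples its feature. Hence, if $X'$ resamples each coordinate of $X$ with probability $\eta=1/\ell$,

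$$\tfrac12\sum_{|S|>\ell}\|f_S\|^2\le\sum_S\big(1-(1-\eta)^{|S|}\big)\|f_S\|^2=2\Pr[f(X)\ne f(X')]=O_D(\ell^{-1/3}).$$

On the finite range of $T$, every link is a convex combination of such sign functions, including the two constants. The left side is convex in $f$, so the bound holds for every link. ∎

**Parameters.** Let $\delta=\varepsilon/10$. For the guide $h=f$, put $\zeta=\delta/3$ and use Lemma A.1 to choose $\ell=O_D(\varepsilon^{-6})$ with $\sum_{|S|>\ell}\|f_S\|^2\le\zeta^2$. For the guide $h=T/\sqrt V$, put $\zeta=\delta/\sqrt V$ and $\ell=D$. In both cases, set

$$\tau=\frac{\zeta^8}{64\,\ell^3(72m^2)^\ell\,d},\qquad K=\Big\lceil\frac1{\delta\tau}\Big\rceil,\qquad\gamma=\frac{\delta^2}{4(5m\ln k+1)}.$$

**Lemma A.2** (Total importance). *There is a function $W\ge0$ with $\mathbb E\,W\le1/2$ such that $\sum_jw_j(B)\le W(x)$ whenever $x\in B$.*

*Proof.* Take $W(x)=\sum_jw_j(\{x\})$. At most $m^{2|S|}$ boxes have support contained in $S$, so

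$$\mathbb E\,W=\sum_S|S|\rho^{|S|}\sum_{C:\operatorname{supp}(C)\subseteq S}\mathbb E[h_S^2\mathbf 1_C]\le\sum_S|S|2^{-|S|}\|h_S\|^2\le\tfrac12\operatorname{Var}(h)\le\tfrac12.\qquad∎$$

The usual fourth-moment inequality fails when feature values are rare. The next lemma replaces it.

**Lemma A.3** (Self-normalized hypercontractivity). *Let $q=\sum_{|S|\le\ell}q_S$ and $\sigma(x)=\sum_S\sum_{U\subseteq S}\mathbb E[q_S^2\mid X_U=x_U]$. Then $\mathbb E[q^4/\sigma]\le18^\ell\|q\|^2$, where $0/0=0$.*

*Proof.* For independent $X,X'\sim\nu$, define

$$\Delta_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}q_S(X_U,X'_{S\setminus U}),\qquad\tilde q=\sum_S\Delta_S,\qquad\tilde\sigma=\sum_S\Delta_S^2.$$

Since $q_S$ has mean zero in each of its coordinates, $\mathbb E[\tilde q\mid X]=q(X)$. For the same reason, the cross terms in $\Delta_S^2$ vanish when we average over $X'$. Thus $\mathbb E[\tilde\sigma\mid X]=\sigma(X)$, and $\mathbb E\tilde\sigma\le2^\ell\|q\|^2$.

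Swapping $X_i$ with $X'_i$ preserves the joint distribution, negates $\Delta_S$ when $i\in S$, and fixes the other $\Delta_S$. Under independent random swaps, $\tilde q$ is therefore a polynomial of degree at most $\ell$ in uniform signs, with second moment $\tilde\sigma$. Bonami's lemma (O'Donnell 2014, Chapter 9) bounds its fourth moment by $9^\ell\tilde\sigma^2$. Hence $\mathbb E[\tilde q^4/\tilde\sigma]\le9^\ell\,\mathbb E\tilde\sigma\le18^\ell\|q\|^2$. Finally, Jensen's inequality and Cauchy–Schwarz give

$$q(X)^4\le\mathbb E[\tilde q^2\mid X]^2\le\mathbb E[\tilde q^4/\tilde\sigma\mid X]\,\sigma(X).\qquad∎$$

A *marking procedure* adaptively asks finitely many threshold questions about an input $Z\sim\nu$ and outputs $y\in[-1,1]$. It may use private randomness. It marks features as *kept* or *dropped*. Each feature is marked at most once, and must be marked before any question about it. At any time, $A$ denotes the box defined by the answers about kept features.

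**Lemma A.4** (Unimportant answers can be forgotten). *Suppose that a marking procedure drops at most $2d$ features, and that $w_j(A)\le2\tau$ whenever it drops a feature $j$. Then, for the final box $A$,*

$$\big|\mathbb E[y\,f(Z)]-\mathbb E\big[y\,\mathbb E_\nu[f\mid A]\big]\big|\le\delta.$$

*Proof.* Fix the private randomness and draw independent $X,X'\sim\nu$. Run the procedure, answering from $X$ for kept features and from $X'$ for dropped ones. Let $F$ be the set of dropped features, and let $Z$ be $X$ with its coordinates in $F$ taken from $X'$.

For a point $z$, let $F(z)$ be the set dropped on input $z$. By induction on the steps, $Z=z$ exactly when $X$ agrees with $z$ off $F(z)$ and $X'$ agrees with $z$ on $F(z)$. In that case our run is the run on $z$. So $Z\sim\nu$, and we may treat $Z$ as the input.

Given the run up to any time, $X$ is distributed as $\nu$ conditioned on the current box $A$. In particular, $\mathbb E[y\,\mathbb E_\nu[f\mid A]]=\mathbb E[y\,f(X)]$. It therefore suffices to prove $\mathbb E|f(X)-f(Z)|\le\delta$.

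Let $g=\sum_{|S|\le\ell}h_S$ and $q_j=g-E_jg$, so that $\sum_j\|q_j\|^2\le\ell$. Let $Z^j$ be defined like $Z$, but for the procedure halted just before it marks $j$, or at its end if it never does. The argument above shows that $Z^j\sim\nu$.

Write $g(X)-g(Z)$ as a telescoping sum over $j\in F$, in the order of dropping. The term for $j$ is $g(Z^j)$ minus its value after coordinate $j$ is changed from $X_j$ to $X'_j$. Neither the event $j\in F$ nor the other coordinates of $Z^j$ depend on $(X_j,X'_j)$. Averaging over this pair in each term gives

$$
\begin{aligned}
\mathbb E(g(X)-g(Z))^2&=2\,\mathbb E\big[g(X)(g(X)-g(Z))\big]\\
&=2\sum_j\mathbb E\big[\mathbf 1_{j\in F}\,q_j(X)\,q_j(Z^j)\big]\\
&\le2\sqrt\ell\,\Big(\sum_j\mathbb E\big[\mathbf 1_{j\in F}\,q_j(X)^2\big]\Big)^{1/2}.
\end{aligned}\tag{3}
$$

Let $\sigma_j$ be the function that Lemma A.3 associates with $q_j$. Let $A_U$ be the box that keeps only the constraints of $A$ on the features in $U$. For a given $S$, each box arises as $A_U$ for at most $2^\ell$ sets $U\subseteq S$. At the moment $j$ is dropped, we therefore have

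$$\mathbb E[\sigma_j\mid A]=\sum_{S\ni j,\,|S|\le\ell}\ \sum_{U\subseteq S}\mathbb E[h_S^2\mid A_U]\le(2/\rho)^\ell w_j(A)\le2\tau(4m^2)^\ell.$$

Since $|F|\le2d$, this gives $\sum_j\mathbb E[\mathbf 1_{j\in F}\sigma_j(X)]\le4d\tau(4m^2)^\ell$. By Cauchy–Schwarz and Lemma A.3,

$$\sum_j\mathbb E\big[\mathbf 1_{j\in F}\,q_j(X)^2\big]\le\big(18^\ell\ell\big)^{1/2}\big(4d\tau(4m^2)^\ell\big)^{1/2}=\frac{\zeta^4}{4\ell}.$$

By (3), $\mathbb E|g(X)-g(Z)|\le\zeta$. If $h=f$, then $\|f-g\|\le\zeta$, so $\mathbb E|f(X)-f(Z)|\le3\zeta=\delta$. If $h=T/\sqrt V$, then $g=h$ and $\phi$ is 1-Lipschitz, so the bound is $\sqrt V\zeta=\delta$. ∎

### A.2 Proof of Theorem 4.1

We simulate $t$ by a randomized tree that uses only allowed splits, and then compare their losses.

**Step 1: The simulation.** The simulation walks down $t$ and maintains the box $B$ of answers that it has actually obtained from its input $X$.

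At the current node of $t$, let $\pi$ be the posterior distribution of the class, given that a point from the smoothed mixture $\sum_c\alpha_c\prod_j\tilde\mu_j^c$ reaches that node. Suppose the node splits the interval $I$ of feature $j$. For each answer $b$, put $p_c(b)=\tilde\mu_j^c(b\mid I)$ and $\bar p(b)=\sum_c\pi_cp_c(b)$.

First we update the marks.

- If $j$ is unmarked, mark it kept if $j\in J(B)$, and dropped otherwise.
- If $j$ is dropped and this is the first question about $j$ on the path, *link* $j$ to a stand-in $j'$. This is the first allowed feature of the same type, outside $\operatorname{supp}(B)$, that is either already dropped or not in $J(B)$. Mark $j'$ dropped if it is unmarked.

For a linked $j$, define $p'_c$ and $\bar p'$ in the same way from feature $j'$, using the same $\pi$ and $I$. Put $\kappa(b)=e^{-\gamma}\bar p'(b)/\bar p(b)$. Equal types imply $|\ln(p'_c(b)/p_c(b))|\le\gamma$, so $1-2\gamma\le\kappa(b)\le1$.

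Next we produce an answer and move to the corresponding child.

- If $j$ is kept, ask the question about $X_j$.
- If $j$ is linked, then with probability $e^{-\gamma}$ ask the same question about $X_{j'}$ and *copy* the answer. Otherwise *invent* an answer and permanently unlink $j$. The overall probability of inventing $b$ is $(1-\kappa(b))\bar p(b)$, and these probabilities sum to $1-e^{-\gamma}$.
- If $j$ has been unlinked, invent $b$ with probability $\bar p(b)$.

A stand-in always exists. Suppose $t$ has previously asked about $n$ dropped features of this type. Each put at most one stand-in into $\operatorname{supp}(B)$, and those stand-ins are the only dropped features of this type in $\operatorname{supp}(B)$. Counting $j$, the type has at least $n+1$ dropped features, so one of them lies outside $\operatorname{supp}(B)$. If it is in $J(B)$, it qualifies. Otherwise the type has a member outside $\operatorname{supp}(B)\cup J(B)$, and the first such member qualifies.

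Kept features enter $\operatorname{supp}(B)$ at once, so they never serve as stand-ins. While $j$ is linked, the interval $B_{j'}$ equals the interval of $j$ in $t$. Every question actually asked is thus an allowed split. At most $2d$ features are dropped, each at a moment when it lies outside $J(B)$.

Now fix the simulation's random numbers, one for each node of $t$. Each node visited becomes an allowed split or is replaced by one of its children. The simulation is therefore a distribution over allowed trees that are no deeper than $t$ and have no more leaves. It remains to bound their average loss.

**Step 2: An ideal run.** The *record* of a run is its sequence of answers and copy/invent flags. It determines the marks, the links, the box $B$, the kept box $A\supseteq B$, and the output label $y$. Let $Q$ be the joint law of the class $c$ and the record when $X\sim\mu$.

In the *ideal run*, we draw a class $c\sim\alpha$ and a point $Z\sim\mu^c$, and every answer is the true answer of $t$ on $Z$. At a linked feature with answer $b$, the flag is "copy" with probability $\kappa(b)$. The marks, links, and $B$ are computed from the record by the same rules as before. Let $P$ be the joint law of the class and the record in this run. Its output is $y=t(Z)$.

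**Step 3: The total variation distance between $P$ and $Q$ is at most $\delta$.** Let $\tilde P$ and $\tilde Q$ be the corresponding laws when the inputs come from the smoothed classes. Smoothing resamples each coordinate with probability $\gamma/d$, and a run reads at most $d$ coordinates. Thus each law moves by at most $\gamma$.

We bound $\operatorname{KL}(\tilde P\|\tilde Q)$ by the chain rule. Under $\tilde P$, the flags are independent of the class given the answers, so the posterior given the record is $\pi$. Let $\pi^b_c=\pi_cp_c(b)/\bar p(b)$, and let

$$\iota=\sum_b\bar p(b)\operatorname{KL}(\pi^b\|\pi)$$

be the information gained at the current node. The expected sum of $\iota$ along the path is the mutual information between the class and the leaf, which is at most $\ln k$.

A step at a kept feature contributes zero to the divergence. A step at an unlinked feature contributes $\iota$. Given the path in $t$, the current feature has been unlinked with probability at most $2\gamma(m-2)$, because it has had at most $m-2$ earlier questions.

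At a linked feature, the probabilities given the class are as follows.

| Outcome | Under $\tilde P$ | Under $\tilde Q$ |
|---|---|---|
| $b$, copy | $\kappa(b)p_c(b)$ | $e^{-\gamma}p'_c(b)$ |
| $b$, invent | $(1-\kappa(b))p_c(b)$ | $(1-\kappa(b))\bar p(b)$ |

For each $b$, let $\mathbb E_b$ average over $c\sim\pi^b$, and put $\xi_c=\ln(p'_c(b)/p_c(b))$. Then $\mathbb E_be^\xi=\bar p'(b)/\bar p(b)$, so the step contributes

$$\sum_b\bar p(b)\Big[\kappa(b)\big(\ln\mathbb E_be^\xi-\mathbb E_b\xi\big)+(1-\kappa(b))\operatorname{KL}(\pi^b\|\pi)\Big].\tag{4}$$

Since $|\xi_c|\le\gamma\le1/2$ and $e^u\le1+u+u^2$ for $|u|\le1$, we have $0\le\ln\mathbb E_be^\xi-\mathbb E_b\xi\le\operatorname{Var}_b(\xi)$.

Put $u_c=\ln(p_c(b)/\bar p(b))$. Two numbers $u,u'$ in the same cell differ by at most $\gamma\min(1,|u|)+\gamma/\sqrt d$. Equal types therefore give

$$|\xi_c-\xi_{c'}|\le\gamma\min(1,|u_c-u_{c'}|)+\gamma/\sqrt d.$$

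We also have $\min(1,u^2)\le3(e^{-u}-1+u)$ for all real $u$, together with $\mathbb E_be^{-u}=1$ and $\mathbb E_bu=\operatorname{KL}(\pi^b\|\pi)$. Writing the variance as half the mean squared difference of two independent copies, we get

$$\operatorname{Var}_b(\xi)\le\gamma^2\Big(4\,\mathbb E_b\min(1,u^2)+\frac1d\Big)\le\gamma^2\Big(12\operatorname{KL}(\pi^b\|\pi)+\frac1d\Big).$$

Hence (4) is at most $(12\gamma^2+2\gamma)\iota+\gamma^2/d$. Summing over the steps,

$$\operatorname{KL}(\tilde P\|\tilde Q)\le(12\gamma^2+2\gamma m)\ln k+\gamma^2\le\gamma(5m\ln k+1)=\delta^2/4.$$

By Pinsker's inequality, the distance between $P$ and $Q$ is at most $2\gamma+\delta/\sqrt8\le\delta$.

**Step 4: Comparing the losses.** Call a run *bad* if its own class $c$ is inactive at some box $B$ of the run. In that case $\sum_jw^c_j(B)\ge K\tau/2$. Under $Q$ we have $X\in B$, so Lemma A.2 and Markov's inequality give $Q(\text{bad})\le1/(K\tau)\le\delta$. By Step 3, $P(\text{bad})\le2\delta$.

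Condition on the class, and halt either run with output 0 as soon as it becomes bad. Each halted run is a marking procedure on its own input. Whenever it drops a feature $j$, the class is active and $j\notin J(B)$, so $w^c_j(A)\le w^c_j(B)\le2\tau$. Thus Lemma A.4 applies to both runs.

Let $G=y\,\mathbb E_{\mu^c}[f\mid A]$. This is a function of the class and the record, with $|G|\le1$. Restoring the bad runs costs at most twice their probability, so

$$\big|\mathbb E[f(Z)t(Z)]-\mathbb E_PG\big|\le5\delta,\qquad|\mathbb E_PG-\mathbb E_QG|\le2\delta,\qquad\big|\mathbb E_QG-\mathbb E[y\,f(X)]\big|\le3\delta.$$

The two correlations with $f$ differ by at most $10\delta=\varepsilon$. The simulation therefore has average loss at most $\mathcal L(t)+\varepsilon/2$, and some choice of its random numbers gives the required $t'$. ∎

### A.3 Proof of Theorem 4.2

**Number of allowed columns.** Each logarithm recorded in a type has absolute value at most $\Lambda=\ln(dm/\gamma)$, and $O(\Lambda/\gamma)$ cells meet $[-\Lambda,\Lambda]$. A type records at most $2k^2m^3$ cells. So the number of types is

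$$N_0\le m\cdot O(\Lambda/\gamma)^{2k^2m^3}\le d\,\gamma^{-O_{k,m}(1)},$$

where we used $(\ln d)^r\le r!\,d$. Thus $|\operatorname{Allow}(B)|\le K':=d+kK+N_0=O(d)$ whenever $|\operatorname{supp}(B)|\le d$, which covers every box of the search.

**Monotonicity.** As a box shrinks, each $J^c$ grows, so the set of active classes shrinks. If $B\subseteq C$ have the same active classes, then

$$\operatorname{Allow}(C)\subseteq\operatorname{Allow}(B).\tag{5}$$

Indeed, $\operatorname{supp}(C)\cup J(C)\subseteq\operatorname{supp}(B)\cup J(B)$. The first column of a type outside the smaller set either belongs to the larger set or is still the first outside it.

**Counting with a fixed active set.** Fix a box $B_0$. Consider any reachable $B$ that is obtained from $B_0$ by at most $d$ allowed splits and has the same active classes as $B_0$. Every box between $B$ and $B_0$ then has these active classes too.

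We rebuild $B$ in a canonical order. Start with $C=B_0$. While $\operatorname{Allow}(C)$ contains a feature that has not been inspected, inspect the first such feature $j$ and replace $C_j$ by $B_j$. We always have $B\subseteq C\subseteq B_0$. By (5), every inspected feature is in $\operatorname{Allow}(B)$, so there are at most $K'$ steps.

At the end, $C=B$. Otherwise, some split on the path from $B_0$ to $B$ uses an uninspected feature. Take the first such split, on feature $j$, and let $C'$ be the box it splits. The box $C'$ contains $B$ and differs from $B_0$ only on inspected features, so $C\subseteq C'$. By (5), $j\in\operatorname{Allow}(C)$, which contradicts termination.

Thus $B$ is determined by the at most $d$ steps at which a side changes, together with the new sides. The number of such boxes is at most

$$\sum_{i\le d}\binom{K'}{i}m^{2i}\le\big(em^2K'/d\big)^d=:N_1.$$

**All reachable boxes.** At most $k$ splits on a path change the active set, and each has at most $2mK'$ possible outcomes. The number of reachable boxes is therefore at most

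$$(k+1)(2mK')^kN_1^{k+1}=(mK'/d)^{O(kd)}=2^{O(d)}.\tag{6}$$

This count holds whether or not the estimates are accurate. ∎

### A.4 Proof of Theorem 4.3

A reachable box lies in at most $m^{2d}$ boxes $C$. It therefore suffices to estimate each required $v_j^c(C)$ to within $\tau/(2m^{2d})$.

First suppose that $h=f$ and $\mu^c(C)>0$. Put $U=\operatorname{supp}(C)\cup\{j\}$ and

$$f^U=\prod_{i\in U}(I-E_i)f=\sum_{S\supseteq U}f_S.$$

Draw $X$ from $\mu^c$ conditioned on $C$. Form $X'$ by keeping the coordinates in $U$ and resampling each other coordinate with probability $1-\rho$. Orthogonality gives

$$v^c_j(C)=\rho^{|U|}\,\mathbb E\big[f^U(X)f^U(X')\big].$$

Each value of $f^U$ is the expectation of an alternating sum of $2^{|U|}$ values of $f$. Using independent samples for the two factors gives an unbiased estimator bounded by $(4\rho)^{|U|}\le1$. We average independent copies and replace a negative average by zero.

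We also estimate each $\mathbb E_\mu[f\mathbf 1_B]$ by sampling, to within $\varepsilon/2^{d+1}$. Every estimate uses fresh samples, and Theorem 4.2 bounds their number by $2^{O(d)}M$. By Hoeffding's inequality and a union bound, $2^{O(d)}\log(2M)$ samples per estimate make all of them accurate with probability at least $0.99$.

If $h=T/\sqrt V$, each leaf of the ensemble contributes to at most $2^D$ ANOVA components, each a table with at most $m^D$ entries. We compute the importances exactly from these tables.

For any tree with leaf labels $y_B$,

$$R(t)=\tfrac12+\sum_{\text{leaves }B}\big(\lambda-\tfrac12y_B\,\mathbb E_\mu[f\mathbf 1_B]\big).$$

The leaf estimates change this quantity by at most $\varepsilon/4$. So $\hat t$ is within $\varepsilon/2$ of the best allowed tree, and by Theorem 4.1 it is within $\varepsilon$ of the best tree of depth at most $d$. A bound on the leaves is handled by adding a leaf budget, at most $2^d$, to the state of the dynamic program.

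By (6), the total time is $\Gamma^d\operatorname{poly}(M,|T|)$. In the Lipschitz case with $D,m,k$ fixed, $1/(\tau d)$, $1/\gamma$, and $K'/d$ are all polynomial in $2V/\varepsilon$. Hence so is $\Gamma$. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 4.3.1.* Each child of a split excludes at least one bin of its parent. In every class, it therefore has at most $1-\beta$ times its parent's probability. A node at depth $d$ thus has probability at most $e^{-\beta d}$. Truncating a tree with $s$ leaves at depth $d=\lceil\beta^{-1}\ln(2s/\varepsilon)\rceil$ increases its loss by at most $\varepsilon/2$. Apply Theorem 4.3 with this depth and tolerance $\varepsilon/2$, noting that $\Gamma^d=\operatorname{poly}(s)$. For objective (2), some single leaf has $R\le\frac12+\lambda$, so an optimal tree has at most $2/\lambda$ leaves. ∎

*Proof of Corollary 4.3.2.* Every tree satisfies $|\operatorname{err}(t)-\mathcal L(t)|\le\frac12\mathbb E|f(X)-\mathbb E[Y\mid X]|$. Applying this to $\hat t$ and to the competing tree gives the first bound. If $\phi=\operatorname{sign}$, then $\mathcal L(t)=\Pr[t\ne f]$ and $\operatorname{err}(\hat t)\le\operatorname{err}(f)+\mathcal L(\hat t)$, which gives the second. ∎

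*Proof of Corollary 4.3.3.* For each feature and each of its bins, independently draw a representative from the feature's distribution within that bin. Use any point of the bin if it is null. Let $Z$ replace each coordinate of $X$ by the representative of its bin. Then $Z$ has the same law as $X$, and $f(Z)=f(X)$. For any tree $t$, the predictor $X\mapsto t(Z)$ therefore has average loss $\mathcal L(t)$.

Once the representatives are fixed, they increase with the bins. Each question about $Z$ is then either constant or a question about $X$ at a threshold of $T$. So some choice of representatives gives a tree on the bins with no larger depth, leaf count, or loss. ∎

### A.6 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Under ETH, $d$-Clique on $M$ vertices cannot be solved in time $\psi(d)M^{o(d)}$ (Chen et al. 2006). Given a graph with edge set $\mathcal E$ and $2\le d\le M$, take uniform features $x_i\in\{\pm1\}$, $\lambda=0$, and

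$$T(x)=\frac1{M^2}\Big(\sum_{ij\in\mathcal E}x_ix_j-\binom d2+\frac12\Big).$$

Since $|T(x)|\le1$, the link that clips to $[-1,1]$ gives $f=T$, and we may take $V=1$.

On a leaf of depth at most $d$, the mean of $f$ is positive only if the leaf fixes a $d$-clique to equal values. If there is no clique, no tree beats the constant $-1$. If there is a clique, a tree can read it and predict $+1$ on the two constant patterns. This beats the constant by $2^{-d}M^{-2}$.

A solution with $\varepsilon=2^{-d-1}M^{-2}$ therefore decides the instance. The assumed running time would be $\psi'(d)M^{o(d)}$ for another computable function $\psi'$. ∎

*Proof of Theorem 5.2.* We use the standard set cover construction (Hancock et al. 1996). Manurangsi (2020, Corollary 2) proved the following under Gap-ETH. Given a set system of size $N$ in which some $d$ sets cover the universe, no algorithm running in time $\psi(d)N^{o(d)}$ finds $d$ sets covering any fixed fraction greater than $1-1/e$.

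Create one binary feature for each set and one data point for each element, recording the sets that contain it. Add equally many copies of the all-zero point. Let $T(x)=\sum_jx_j-\frac12$, $\phi=\operatorname{sign}$, and $\lambda=0$. A tree that reads the $d$ covering sets has loss zero.

Any tree of depth at most $d$ and loss at most $1/10$ must predict $-1$ at the all-zero point. It then misclassifies every element that is not covered by the sets on that point's path. These at most $d$ sets therefore cover a fraction at least $4/5>1-1/e$ of the universe. ∎
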